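\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Proof}{\noindent\textbf{\textit{Proof:}} }

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Network Service Envelope Theorem under Pathwise
Stationarity, and its Correction for Jointly Stationary Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic network calculus obtains end-to-end bounds by merging the service
envelopes of $H$ nodes into one. A theorem of Angrishi and Killat does this with
a rate correction that does not grow with $H$, assuming that the service in an
interval depends only on its length. This paper proves their theorem in a few
lines when that assumption holds on every sample path. When it is read as
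stationarity in distribution, the theorem is false, already for two nodes. For
jointly stationary service, a short counting argument recovers the identical
conclusion if each node has a sample path envelope, and gives a larger error
function under the original per-node condition. For
$(\sigma(\theta),\rho(\theta))$-constrained traffic with jointly stationary cross
flows and spare capacity, the $\mathcal{O}(H\log H)$ bounds follow. They keep
their original constants, up to rounding of the delay, if the cross flows consist
of independent Markov on-off sources.
\end{abstract}

\begin{keyword}
Stochastic Network Calculus \sep Network Service Envelope \sep Stationarity
\end{keyword}
\end{frontmatter}

\section{Introduction}

A flow crossing a data network meets random service at every hop, and the service
at different hops may be dependent. Network calculus handles such a path by
replacing it with a single node \cite{boudec,chang}. In the stochastic setting,
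the difficulty is that the time interval which matters at an upstream node is
itself random. Ciucu, Burchard and Liebeherr \cite{cbl} overcame this by giving
up a rate $\delta$ at every hop but one, and obtained $\mathcal{O}(H\log H)$
bounds for $H$ nodes and traffic with exponentially bounded burstiness. Their
theorem was generalized in \cite{glb} by an induction over the nodes, in which
the rate corrections again add up. The main theorem of Angrishi and Killat
\cite[Theorem 2.1]{ak} states that, for envelopes defined through service
processes, one correction $\delta$ is enough for the whole path.

That theorem rests on the convention that a process depends on an interval only
through its length. The companion paper \cite{avk} writes this as
$S_h(s,t)=S_h(0,t-s)$. In this paper, we settle the theorem under both readings
of the convention.
\begin{enumerate}
\item If the equality holds on every sample path, the theorem is true in full.
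We prove it by the pigeonhole principle and one union bound. This streamlines the
argument of \cite{ak}, the only earlier proof known to us, by removing its
auxiliary lemma and its suprema over pairs of times.
\item If the equality holds in distribution, as it does for the on-off traffic
studied in \cite{ak}, \emph{the theorem is false}. No proof at full strength is
possible under this reading.
\item For jointly stationary service, the same conclusion holds under a stronger
per-node condition, namely a sample path envelope. Under the original condition
it holds with a larger error function. Neither result needs independence or a
rate correction for each hop.
\end{enumerate}
The third item uses the greedy covering of time by intervals, which is a standard
way to prove the maximal ergodic theorem (see \cite{kp}). We have not seen it
applied to network service envelopes. It does require joint stationarity, which
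the theorems of \cite{cbl,glb} do not.

Section \ref{sec:snc} contains these results and the performance bounds that
follow from them. Section \ref{sec:scale} treats the scaling in $H$, Section
\ref{sec:num} returns to on-off traffic, and Section \ref{sec:end} concludes.
Time is discrete and ranges over $\mathbb{N}_0=\{0,1,2,\ldots\}$. No result of
\cite{ak} is used in the proofs.

\section{Statistical Network Calculus}
\label{sec:snc}

We first fix the model, then prove the network service envelope theorem, and
finally derive performance bounds.

The min-plus convolution of real valued functions on $0\le s\le t$ is
\[
f\otimes g(s,t)=\min_{s\le k\le t}\{f(s,k)+g(k,t)\}.
\]
An envelope $\cS$, which has one argument, enters as $\cS(t-s)$. A flow traverses
nodes $1,\ldots,H$ in series. Its cumulative arrivals $A_h$ and departures
$D_h\le A_h$ at node $h$ are non-decreasing and vanish at time $0$, and
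$A_{h+1}=D_h$. We write $A=A_1$, $D=D_H$ and $A(s,t)=A(t)-A(s)$, and likewise for
other cumulative processes. Node $h$ has a real valued \emph{service process}
$S_h$ \cite{chang}, which means that on every sample path
\begin{equation}
D_h(t)\ge A_h\otimes S_h(0,t)\qquad\text{for all }t\ge0.
\label{server}
\end{equation}

\begin{definition}
Let $\cS_h$ be a real function on $\mathbb{N}_0$, and call
\[
X_h(s,t)=\cS_h(t-s)-S_h(s,t)
\]
the deficit of node $h$. Let $\varepsilon_h:[0,\infty)\to[0,\infty]$ be
non-increasing. Then $\cS_h$ is a pointwise envelope with error function
$\varepsilon_h$ if, for all $0\le s\le t$ and $\sigma\ge0$,
\begin{equation}
P\{X_h(s,t)>\sigma\}\le\varepsilon_h(\sigma),
\label{point}
\end{equation}
and a sample path envelope if, for all $t,\sigma\ge0$,
\begin{equation}
P\Big\{\max_{0\le s\le t}X_h(s,t)>\sigma\Big\}\le\varepsilon_h(\sigma).
\label{path}
\end{equation}
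\end{definition}
Condition (\ref{point}) is the statistical service envelope of \cite{ak}.
Condition (\ref{path}) is the service counterpart of a well-known arrival model
\cite{cruz,jiang}. The two readings of stationarity are as follows.

\begin{definition}
The service is pathwise stationary if $S_h(s,t)=S_h(0,t-s)$ almost surely for all
$h$ and $s\le t$. It is jointly stationary if the law of the family
$(S_h(s+n,t+n))_{h,\,s\le t}$ is the same for all $n\ge0$.
\end{definition}
Joint stationarity holds, for instance, for independent stationary nodes, but it
does not require independence. Case (a) of the following theorem is
\cite[Theorem 2.1]{ak} with its stationarity convention taken literally.

\begin{theorem}
\label{main}
The process $S_{net}=S_1\otimes\cdots\otimes S_H$ is a service process of the
network. Let $\cS_{net}=\cS_1\otimes\cdots\otimes\cS_H$, and assume that either
\begin{enumerate}
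\item[(a)] the service is pathwise stationary and each $\cS_h$ satisfies
(\ref{point}), or
\item[(b)] the service is jointly stationary and each $\cS_h$ satisfies
(\ref{path}).
\end{enumerate}
Then, for all $t,\sigma\ge0$ and $\delta>0$,
\begin{equation}
P\Big\{\max_{0\le k\le t}\{\cS_{net}(t-k)-S_{net}(k,t)-\delta(t-k)\}>\sigma\Big\}
\le\varepsilon_{net}(\sigma),
\label{net}
\end{equation}
where, with all $\sigma_h\ge0$,
\begin{equation}
\varepsilon_{net}(\sigma)=\inf_{\sigma_1+\cdots+\sigma_H=\sigma}\
\sum_{h=1}^H\sum_{u=0}^\infty\varepsilon_h(\sigma_h+\delta u).
\label{err}
\end{equation}
\end{theorem}

\Proof Since $\otimes$ is monotone and associative, iterating (\ref{server})
gives $D(t)\ge A\otimes S_{net}(0,t)$, as in \cite{chang}.

Fix $\sigma_1,\ldots,\sigma_H$. Let $p$ be the probability in (\ref{net}) and $q$
the double sum in (\ref{err}); we show that $p\le q$. Call an interval $[k,n]$ a
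\emph{violation} if $\cS_{net}(n-k)-S_{net}(k,n)>\sigma+\delta(n-k)$. Given a
violation, choose $k=k_0\le\cdots\le k_H=n$ attaining the minimum that defines
$S_{net}(k,n)$. The same points are admissible in the minimum that defines
$\cS_{net}(n-k)$, so
\begin{equation}
\sum_{h=1}^H\big(X_h(k_{h-1},k_h)-\sigma_h\big)>\delta(n-k).
\label{key}
\end{equation}

\emph{Case (a).} By (\ref{key}), some $h$ has
$X_h(k_{h-1},k_h)>\sigma_h+\delta u$ with $u=k_h-k_{h-1}$. Thus one of the events
$\{X_h(0,u)>\sigma_h+\delta u\}$ occurs. Their probabilities sum to at most $q$.

\emph{Case (b).} Let $N_h(r)$ count the integers $u\ge0$ with
$\max_{s\le r}X_h(s,r)>\sigma_h+\delta u$, and let $N=N_1+\cdots+N_H$. By
(\ref{path}), $E[N(r)]\le q$. The value $u=N_h(r)$ is not counted, so the $h$-th
term in (\ref{key}) is at most $\delta N_h(k_h)$. As the counts are non-negative
integers, every violation satisfies
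\begin{equation}
N(k)+\cdots+N(n)\ge n-k+1.
\label{count}
\end{equation}
Call a time $n\ge t$ \emph{bad} if it ends a violation $[k,n]$ with $k\ge n-t$.
By joint stationarity, each $n\ge t$ is bad with probability $p$. For $T\ge t$,
select a violation ending at the last bad time up to $T$, then one ending at the
last bad time before that violation starts, and so on. The selected intervals are
disjoint and cover the bad times up to $T$. By (\ref{count}), there are therefore
at most $N(0)+\cdots+N(T)$ such times. Taking expectations gives
$(T-t+1)p\le(T+1)q$, and we let $T\to\infty$. $\blacksquare$

\medskip
The function $\varepsilon_{net}$ is non-increasing because the $\varepsilon_h$
are. It is finite if they are finite and integrable, since each inner sum in
(\ref{err}) is at most
$\varepsilon_h(0)+\delta^{-1}\int_0^\infty\varepsilon_h(x)\,dx$.

Case (a) is restrictive: a pathwise stationary process that is additive over
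intervals offers the same service in every slot. One would therefore like to
combine joint stationarity with (\ref{point}). The proof in \cite{ak} does not
cover this combination, because its last step applies a bound for a maximum over
one endpoint of an interval to a maximum over both. Ciucu and Schmitt \cite{cs}
discuss a related problem with such maxima in arrival models. Here the statement
itself fails.

\begin{theorem}
\label{false}
There are two independent nodes with additive, stationary service, between $0$
and $4$ in each slot, and pointwise envelopes with integrable error functions,
for which (\ref{net}) is false.
\end{theorem}

\Proof Let $m\ge12$ be an integer. Let $Y(0),Y(1),\ldots$ be independent, taking
each of the values $1$ and $-1$ with probability $1/m$, and $0$ otherwise. Set
\[
S_1(s,t)=2(t-s)+Y(s)-Y(t),\qquad S_2(s,t)=2(t-s),
\]
with equality in (\ref{server}), and $\cS_1(u)=\cS_2(u)=2u$. Then
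$X_1(s,t)=Y(t)-Y(s)$ and $X_2=0$. So (\ref{point}) holds with $\varepsilon_2=0$
and with $\varepsilon_1$ equal to $1$ on $[0,1)$, to $m^{-2}$ on $[1,2)$, and to
$0$ afterwards. Take $\sigma=1$, $\delta=1/(4m)$ and $t=2m-1$. The choice
$\sigma_1=1$ gives $\varepsilon_{net}(1)\le4/m\le1/3$.

With probability at least $(1-e^{-1})^2>1/3$, there are times $k<m\le r\le t$
with $Y(k)=-1$ and $Y(r)=1$. In that case
\begin{equation}
S_{net}(k,t)\le S_1(k,r)+S_2(r,t)=2(t-k)-2,
\label{drop}
\end{equation}
and the maximum in (\ref{net}) is at least $2-\delta t>1$. $\blacksquare$

\medskip
Adding a small multiple of $e^{-\sigma}$ makes both error functions strictly
decreasing without affecting the conclusion. The following theorem is a valid
replacement.

\begin{theorem}
\label{repair}
If the service is jointly stationary and each $\cS_h$ satisfies (\ref{point}),
then (\ref{net}) holds with $\varepsilon_{net}$ replaced by
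\begin{equation}
\hat\varepsilon_{net}(\sigma)=\inf_{\sigma_1+\cdots+\sigma_H=\sigma}\
\sum_{h=1}^H\sum_{u=0}^\infty(u+1)\,\varepsilon_h(\sigma_h+\delta u/2).
\label{errhat}
\end{equation}
\end{theorem}

\Proof By the union bound over $s$, the function $\cS_h(u)-\delta u/2$ is a
sample path envelope with error function
$\sum_{v\ge0}\varepsilon_h(\sigma+\delta v/2)$. These envelopes have the
convolution $\cS_{net}(u)-\delta u/2$. Apply Theorem \ref{main}(b) to them with
$\delta/2$ in place of $\delta$, and collect the terms with equal $u+v$.
$\blacksquare$

\medskip
For finite error functions, (\ref{errhat}) is finite when
$\int_0^\infty x\,\varepsilon_h(x)\,dx<\infty$ for all $h$. The weight $u+1$
cannot be replaced by a weight $w(u)=o(u)$, even if $\delta/2$ is replaced by
$c\delta$ for a fixed $c>0$. In the example above, such a bound would be at most
$m^{-2}\sum_{u<4m/c}w(u)$, which tends to $0$, while the probability stays above
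$1/3$.

We turn to the backlog $B(t)=A(t)-D(t)$ and the delay
$W(t)=\inf\{x\in\mathbb{N}_0:A(t)\le D(t+x)\}$. Suppose that the arrivals satisfy
$P\{A(s,t)>\cG(t-s)+\sigma\}\le\varepsilon_g(\sigma)$ for all $s\le t$ and
$\sigma\ge0$. Put $\cG_\delta(u)=\cG(u)+\delta u$,
$\cS_{net,-\delta}(u)=\cS_{net}(u)-\delta u$, and
\begin{align*}
F(v)&=\sup_{u\ge0}\{\cG_\delta(u+v)-\cS_{net,-\delta}(u)\},\\
d(\sigma)&=\inf\{x\in\mathbb{N}_0:\cG_\delta(u)+\sigma\le\cS_{net,-\delta}(u+x)
\text{ for all }u\ge0\}.
\end{align*}
The passage to performance bounds is the usual one \cite{cbl,ak}.

\begin{theorem}
\label{perf}
Assume (a) or (b) of Theorem \ref{main}. For $\delta>0$, $\sigma\ge0$ and
$s\le t$, each of the following events has probability at most
\begin{equation}
\inf_{\sigma_g+\sigma_s=\sigma}\Big\{\sum_{u=0}^\infty
\varepsilon_g(\sigma_g+\delta u)+\varepsilon_{net}(\sigma_s)\Big\},
\qquad \sigma_g,\sigma_s\ge0.
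\label{total}
\end{equation}
\begin{enumerate}
\item Backlog: $B(t)>F(0)+\sigma$.
\item Delay, provided all $S_h\ge0$: $W(t)>d(\sigma)$.
\item Output burstiness: $D(s,t)>F(t-s)+\sigma$.
\end{enumerate}
Under the assumptions of Theorem \ref{repair}, the same holds with
$\hat\varepsilon_{net}$.
\end{theorem}

\Proof Fix $\sigma_g,\sigma_s$ and a time $r$. By the union bound and
(\ref{net}), outside an event whose probability is at most the expression in
braces in (\ref{total}), we have $A(k,t)\le\cG_\delta(t-k)+\sigma_g$ for all
$k\le t$ and $S_{net}(k,r)\ge\cS_{net,-\delta}(r-k)-\sigma_s$ for all $k\le r$.
Choose $k\le r$ with $D(r)\ge A(k)+S_{net}(k,r)$. If $k\le t$, then
\[
A(t)-D(r)\le\cG_\delta(t-k)-\cS_{net,-\delta}(r-k)+\sigma.
\]
Taking $r=t$ bounds the backlog. Taking $r=s$ and using $D(t)\le A(t)$ bounds the
output. For the delay we may assume $d(\sigma)<\infty$ and take $r=t+d(\sigma)$.
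If $k\le t$, the right-hand side above is at most $0$. If $k>t$, then
$D(r)\ge A(k)\ge A(t)$. $\blacksquare$

\medskip
The change to $\hat\varepsilon_{net}$ cannot be omitted here either. Feed the
network of Theorem \ref{false} with $A(t)=\cG(t)=(2-2\delta)t$, so that
$\varepsilon_g=0$ and $F(0)=0$. At $t=2m-1$, (\ref{drop}) gives
$B(t)\ge2-2\delta t>1$ with probability above $1/3\ge\varepsilon_{net}(1)$.

\section{Scaling of End-to-End Performance Bounds}
\label{sec:scale}

We now apply the bounds to the network studied in \cite{ak}. Each node is work
conserving with capacity $C$ per slot, and node $h$ also carries a cross flow
$A_{c,h}$. Fix $\theta>0$. The flows are
$(\sigma(\theta),\rho(\theta))$-constrained \cite{chang}: writing $b$ for
$\sigma(\theta)$, we have for all $s\le t$
\begin{equation}
E\big[e^{\theta A(s,t)}\big]\le e^{\theta(\rho(t-s)+b)},\qquad
E\big[e^{\theta A_{c,h}(s,t)}\big]\le e^{\theta(\rho_c(t-s)+b)}.
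\label{mgf}
\end{equation}
We assume spare capacity, $\delta=(C-\rho-\rho_c)/2>0$, and put
\[
K_1=(1-e^{-\theta\delta})^{-1},\qquad K_2=(1-e^{-\theta\delta/2})^{-2}.
\]

\begin{theorem}
\label{scale}
In this network, let the increments of the cross flows be jointly stationary. For
$0<\varepsilon<1$ and $K=K_2$, define
\begin{equation}
x=\frac{H+1}{\theta}\log\frac{(H+1)K}{\varepsilon}+(H+1)b,\qquad
d=\Big\lceil\frac{2x}{C+\rho-\rho_c}\Big\rceil.
\label{xd}
\end{equation}
Then $P\{B(t)>x\}\le\varepsilon$ and $P\{W(t)>d\}\le\varepsilon$ for all $t$. One
may take $K=K_1$ if, in addition, for all $h$ and all $t,\gamma\ge0$,
\begin{equation}
P\Big\{\max_{0\le s\le t}\{A_{c,h}(s,t)-\rho_c(t-s)\}>b+\gamma\Big\}
\le e^{-\theta\gamma}.
\label{cross}
\end{equation}
\end{theorem}

\Proof We use the leftover service process (see \cite{fidler})
\[
S_h(s,t)=\max\{0,\,C(t-s)-A_{c,h}(s,t)\}.
\]
To check (\ref{server}), let $k\le t$ be the last time at which node $h$ is
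empty. In $(k,t]$ the node serves $C(t-k)$, of which at most $A_{c,h}(k,t)$ is
cross traffic. Hence $D_h(t)-A_h(k)=D_h(k,t)\ge S_h(k,t)$.

By (\ref{mgf}) and Markov's inequality, $\cG(u)=\rho u+b$ and
$\cS_h(u)=(C-\rho_c)u-b$ are pointwise envelopes with error function
$e^{-\theta\gamma}$. Under (\ref{cross}), the $\cS_h$ are sample path envelopes
with this error function. We have
\[
\cG_\delta(u)=(\rho+\delta)u+b,\qquad\cS_{net,-\delta}(u)=(\rho+\delta)u-Hb,
\]
so $F(0)=(H+1)b$ and $d(\gamma)=\lceil(F(0)+\gamma)/(\rho+\delta)\rceil$. Apply
Theorem \ref{perf} with $\sigma=\gamma$ split into $H+1$ equal parts. Since
$\sum_u e^{-\theta\delta u}=K_1\le K_2=\sum_u(u+1)e^{-\theta\delta u/2}$, the
violation probability is at most $(H+1)Ke^{-\theta\gamma/(H+1)}$. This equals
$\varepsilon$ for $\gamma=x-(H+1)b$. $\blacksquare$

\medskip
With the other parameters fixed, both bounds are $\mathcal{O}(H\log H)$. For
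$K=K_1$ they are the formulas of \cite[Section 3]{ak}, with the delay rounded up
to a whole slot. Passing to $K_2$ adds only a term linear in $H$, so the leading
term stated there is correct in either case. The prefactor $(H+1)K$ is linear in
$H$. The corresponding discrete time prefactor in \cite[Theorem 2]{glb} grows at
least like $H^3$, because the spare capacity is divided among the hops.

In general, $K_1$ is not valid without (\ref{cross}). Take $Y$ from the proof of
Theorem \ref{false}, let $H=C=4$, and give priority to the cross flows
\[
A_{c,h}(s,t)=2(t-s)+(-1)^{h+1}\big(Y(t)-Y(s)\big).
\]
They bring between $0$ and $4$ per slot, so they never queue and (\ref{server})
is an equality. Let $A(t)=(2-2\delta)t$ with $\delta=1/(16m)$, and let
$\theta=\log m$. Since $E[e^{\pm\theta Y(0)}]\le2$, (\ref{mgf}) holds with
$\rho=2-2\delta$, $\rho_c=2$ and $b=(\log4)/\theta$. For $K=K_1$ and
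$\varepsilon=0.1$, (\ref{xd}) gives $x\to5$ as $m\to\infty$. Now let $t=4m-1$.
With probability at least $(1-e^{-1})^4>0.15$, the four consecutive blocks of $m$
times contain $k_0,k_1,k_2,k_3$ at which $Y$ equals $-1,1,-1,1$. Then
\[
B(t)\ge-Y(k_0)+2Y(k_1)-2Y(k_2)+2Y(k_3)-Y(t)-2\delta t\ge5.5,
\]
so $P\{B(t)>x\}>\varepsilon$ for large $m$.

\section{Numerical Example}
\label{sec:num}

The example in \cite{ak} uses Markov modulated on-off sources, and for these the
smaller constant is valid. Such a source is a stationary two-state Markov chain
in continuous time. It switches on at rate $r_{01}>0$, switches off at rate
$r_{10}>0$, and sends at rate $R>0$ while on. Its effective bandwidth $\alpha$ is
defined by letting $\theta\alpha$ be the largest eigenvalue of
\[
\begin{pmatrix}-r_{01}&r_{01}\\ r_{10}&\theta R-r_{10}\end{pmatrix}.
\]
The next lemma is a weak form of the martingale bound of Palmowski and Rolski
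\cite{pr} (see also \cite{cps}), and its proof follows their method.

\begin{lemma}
\label{onoff}
A sum $A_c$ of $M$ independent such sources satisfies (\ref{cross}) with
$\rho_c=M\alpha$ and $b=0$.
\end{lemma}

\Proof Let $(\pi_0,\pi_1)$ be the stationary law, and let $(v_0,v_1)$ be the
positive right eigenvector for $\theta\alpha$ with $\pi_0v_0+\pi_1v_1=1$.
Multiplying the eigenvalue equation by $(\pi_0,\pi_1)$ shows that $a=\alpha/R$
equals $\pi_1v_1$, so $1-a=\pi_0v_0$. Its first row gives $v_1>v_0$. By the
inequality of arithmetic and geometric means,
\[
v_1^{-a}v_0^{-(1-a)}\le a/v_1+(1-a)/v_0=1.
\]
Let $J(\tau)$ be the number of sources that are on at the real time $\tau$, and
let $U(\tau)=A_c(\tau)-M\alpha\tau$. By the eigenvalue equation and independence,
\[
L(\tau)=v_1^{J(\tau)}v_0^{M-J(\tau)}e^{\theta U(\tau)}
\]
is a positive, right-continuous martingale of mean $1$. If $U$ ever exceeds
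$\gamma\ge0$, it does so at a time when its slope is positive. At that time
$J>Ma$, and hence $L>e^{\theta\gamma}$. Doob's inequality
$P\{\sup L\ge y\}\le E[L(0)]/y$ bounds the probability of this by
$e^{-\theta\gamma}$. A stationary two-state chain is reversible, so the same
bound holds backwards from $t$, which gives (\ref{cross}). $\blacksquare$

\medskip
The proof of Theorem \ref{scale} uses (\ref{mgf}) only to obtain the tail bounds
$e^{-\theta\gamma}$, which the lemma supplies directly. So consider $N$
independent through sources and $M$ independent cross sources per hop, with
$(N+M)\alpha<C$ and the cross flows jointly stationary. Then (\ref{xd}) holds
with $\rho=N\alpha$, $\rho_c=M\alpha$, $b=0$ and $K=K_1$. This justifies the
closed-form delay bound of \cite{ak} for the traffic of its example.

For illustration, take the low burstiness parameters used there: $C=100$ Mbps,
$R=1.5$ Mbps, mean on and off times of $1$ ms and $9$ ms, $N=134$, $M=333$ and
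$\varepsilon=10^{-9}$. We choose slots of $1$ ms and, without optimizing,
$\theta=25/117$ per kbit. Then $\alpha=0.2$ and $\delta=3.3$ kbit per slot,
$K_1\approx1.98$ and $K_2\approx11.33$. The delay bounds (\ref{xd}) are as
follows.
\begin{center}
\begin{tabular}{l|cccc}
Number of hops $H$ & 1 & 2 & 5 & 10\\ \hline
$d$ in ms with $K_1$ (using Lemma \ref{onoff}) & 7 & 11 & 22 & 41\\
$d$ in ms with $K_2$ (pointwise envelopes only) & 8 & 12 & 24 & 44
\end{tabular}
\end{center}

\section{Conclusion}
\label{sec:end}

Under pathwise stationarity, the network service envelope theorem of \cite{ak}
follows from one inequality and a union bound. Under stationarity in distribution
it is false as stated. For jointly stationary service, its single rate correction
can nevertheless be kept by counting violation times. The error function is then
unchanged for sample path envelopes, and acquires a linear weight for pointwise
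envelopes. In the network of Section \ref{sec:scale}, both versions give
$\mathcal{O}(H\log H)$ bounds with the leading term stated in \cite{ak}.

\begin{thebibliography}{13}

\bibitem{boudec}
J.-Y. Le Boudec, P. Thiran, Network Calculus, Springer-Verlag, 2001.

\bibitem{chang}
C.-S. Chang, Performance Guarantees in Communication Networks, Springer-Verlag,
2000.

\bibitem{cbl}
F. Ciucu, A. Burchard, J. Liebeherr, Scaling properties of statistical end-to-end
bounds in the network calculus, IEEE Transactions on Information Theory 52 (6)
(2006) 2300--2312.

\bibitem{glb}
Y. Ghiassi-Farrokhfal, J. Liebeherr, A. Burchard, Statistical analysis of link
scheduling on long paths, arXiv:1101.1237 (2011).

\bibitem{ak}
K. Angrishi, U. Killat, Probabilistic performance analysis of networks using an
improved network service envelope approach, arXiv:1108.5428 (2011).

\bibitem{avk}
K. Angrishi, S. Vettukadu, U. Killat, A simple proof of linear scaling of
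end-to-end probabilistic bounds using network calculus, arXiv:1110.1801 (2011).

\bibitem{kp}
M. Keane, K. Petersen, Easy and nearly simultaneous proofs of the ergodic theorem
and maximal ergodic theorem, IMS Lecture Notes Monograph Series 48 (2006)
248--251.

\bibitem{cruz}
R. L. Cruz, Quality of service management in integrated services networks, in:
Proceedings of 1st Semi-Annual Research Review, 1996.

\bibitem{jiang}
Y. Jiang, Q. Yin, Y. Liu, S. Jiang, Fundamental calculus on generalized
stochastically bounded bursty traffic for communication networks, Computer
Networks 53 (12) (2009) 2011--2021.

\bibitem{cs}
F. Ciucu, J. Schmitt, Perspectives on network calculus: no free lunch, but still
good value, in: Proceedings of ACM SIGCOMM, 2012, pp. 311--322.

\bibitem{fidler}
M. Fidler, An end-to-end probabilistic network calculus with moment generating
functions, in: Proceedings of IWQoS, 2006.

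\bibitem{pr}
Z. Palmowski, T. Rolski, A note on martingale inequalities for fluid models,
Statistics \& Probability Letters 31 (1996) 13--21.

\bibitem{cps}
F. Ciucu, F. Poloczek, J. Schmitt, Sharp bounds in stochastic network calculus,
arXiv:1303.4114 (2013).

\end{thebibliography}
\end{document}
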